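\documentclass[manuscript,nonacm]{acmart}

\theoremstyle{acmdefinition}
\newtheorem{assumption}{Assumption}
\newcommand*{\QEDA}{\hfill\ensuremath{\square}}
\newcommand{\el}{\epsilon^\lambda}
\newcommand{\hzm}{\tilde m^p}
\newcommand{\hzn}{\tilde n^q}
\newcommand{\Cond}[1]{\ensuremath{(\mathrm{C}_{#1})}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1:}}

\begin{document}

\title{On the Global Optimality and Efficiency of Two-Sided Pricing in Congested Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An Internet Access Provider (AP) that charges both end-users and content providers sets two prices, and both affect the congestion of its network. Wang, Ma and Xu (2017) derived necessary conditions for these prices to maximize profit, or to maximize welfare at zero profit. In this paper, we determine when such conditions certify a global optimum in their model, and how much welfare can separate the optima. We show that
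1) for any fixed weighting of profit and welfare, the first-order conditions are sufficient for all log-concave demands if and only if the ratio of throughput to its elasticity is nondecreasing in the offered load, and an exact criterion also holds for every pair of demand concavity exponents above $-1$;
2) at interior prices that maximize welfare subject to nonnegative profit, the AP breaks even if the elasticity of throughput is at least $1/2$ and earns a positive profit otherwise; and
3) for log-concave demands and every network in the model, the best welfare at nonnegative profit is at most $2e\max\{1/(1+\epsilon),\,1-e^{-1/(2\epsilon)}\}$ times the welfare at profit-optimal prices, where $\epsilon\in(0,1]$ is the elasticity of throughput at those prices.
This factor is best possible for every $\epsilon$. It equals $e$ in the congestion-free model of Rochet and Tirole and tends to $2e$ as $\epsilon\to0$.
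\end{abstract}

\maketitle

\section{Introduction}

An Internet Access Provider (AP) carries traffic between end-users and Content Providers (CPs), and arrangements such as paid peering let it collect a fee from each group. Neither fee can be chosen in isolation. A lower price on one side brings in participants who are valuable to the other side, but their traffic also degrades the service of everyone on the network.

Wang, Ma and Xu \cite{WMX} modeled this interaction by adding an equilibrium level of congestion to the two-sided market of Rochet and Tirole \cite{RT}. Their main results, Theorems 4.2 and 4.4, describe the optimal user-side price $p$ and CP-side price $q$. Let $c$ be the unit cost, $\hzm,\hzn$ the hazard rates of the two demands, $s_m,s_n$ the average surpluses per unit of traffic, and $\el$ the elasticity of throughput. Interior profit-optimal prices must satisfy
\begin{equation}\label{eq:old-profit}
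\hzm=\hzn=\frac{1}{(p+q-c)\el}.
\end{equation}
Interior prices that maximize welfare on the line $p+q=c$ must satisfy a proportion whose cross-multiplied form is
\begin{equation}\label{eq:old-welfare}
\hzm\big[\el(s_m+s_n)-s_m\big]=\hzn\big[\el(s_m+s_n)-s_n\big].
\end{equation}

As those authors point out, the conditions are only necessary, and their sensitivity analysis takes the uniqueness of the optima as an assumption. Three questions therefore remain: 1) when a solution of the conditions is a global optimum, 2) whether a regulator who must avoid a deficit should really push the profit to zero, and 3) how much welfare is lost if the AP is not regulated at all. Congestion makes these questions harder because the elasticity may rise and fall with the load, so that well-behaved demands need not give a single-peaked profit.

In this paper, we answer the three questions in the model of \cite{WMX}, with value densities that are continuous and positive inside an interval. Our results are as follows.

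\begin{itemize}
\item We give an exact criterion for the first-order conditions to be sufficient (Theorem \ref{thm:main} and Corollary \ref{cor:global}). It covers every network, every weighting of profit and welfare, and all classes of $\alpha$-concave user demands and $\beta$-concave CP demands with $\alpha,\beta>-1$. In particular, (\ref{eq:old-profit}) certifies a global optimum for all log-concave demands if and only if $\lambda/\el$ is nondecreasing in the load, where $\lambda$ is the throughput.

\item We characterize the interior prices that maximize welfare at nonnegative profit (Theorem \ref{thm:welfare}). If $\el\ge1/2$, they break even and satisfy (\ref{eq:old-welfare}). If $\el<1/2$, they equalize the two average surpluses and leave the AP a positive margin. These conditions are always necessary, and they are sufficient under the criterion above.

\item We find the exact worst-case ratio between the welfare at the two optima for log-concave demands, as a function of the elasticity $\epsilon$ at the profit optimum (Theorem \ref{thm:ratio}). It rises from $e$ to $2e$ as $\epsilon$ falls from $1$ to $0$. For networks whose elasticity is nonincreasing in the load, we also find the exact ratio, which is at most $\min\{e,e^{2\epsilon}\}$ (Theorem \ref{thm:monotone}).
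\end{itemize}

An AP can use the criterion to verify a candidate tariff, and a regulator can use the ratios to bound the gain from price control.

\section{Related Work}

The closest work is \cite{WMX}, whose model and notation we adopt. A later paper \cite{WXM} gives necessary conditions for optimal strategies when paid and free peering coexist. Aloui and Jebsi \cite{AJ} study a platform on which one side suffers congestion, and MacKie-Mason and Varian \cite{MV} develop congestion pricing for one-sided network services.

More is known without congestion. Rochet and Tirole \cite{RT} use log-concavity to make the profit conditions sufficient. Weyl \cite{Weyl} compares monopoly, Ramsey and Lindahl prices in their model, and our weighted first-order condition is the congested version of his formulas. Bolt and Tieman show that the unconstrained welfare optimum runs a deficit \cite{BTcost} and that constant-elasticity demands lead to corner solutions \cite{BTskew}. Our Theorem \ref{thm:welfare} locates the elasticity at which the budget constraint stops binding, and Theorem \ref{thm:main} identifies the demand classes for which interior conditions can be trusted.

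Welfare guarantees for a profit maximizer are well studied when there is a single price. Under a monotone hazard rate, monopoly revenue is at least $1/e$ of the optimal welfare \cite{DRY}, and the sharp share of the gains from trade is $1/(e-1)$ \cite{Fei}. Anshelevich and Sekar \cite{AS} treat sellers on a network. Hajiaghayi et al.\ \cite{HHPS} compare a profit-maximizing broker in bilateral trade with first-best trade, and Liu, Ma and Xiao \cite{LMX} obtain the sharp share $1/(e-1)$ in a two-sided screening model. Our bounds compare two pairs of prices under endogenous congestion, and so must account for a distorted split of the total price as well as a distorted level. We are not aware of an earlier sharp bound for this comparison, even without congestion.

On the technical side, we borrow three ideas. Power concavity of demand, and convexity of its reciprocal as a condition for a single-peaked profit, come from Caplin and Nalebuff \cite{CN}. The rule for combining two concavity exponents is a form of H\"older's inequality. Writing a value with a monotone hazard rate as a concave function of an exponential variable, and then applying Jensen's inequality, is classical in reliability theory \cite{BP}. We prove the forms that we need.

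\section{Network and Market Model}\label{sec:model}

This section restates the model of \cite{WMX} and fixes our assumptions.

\subsection{Basic Definitions}

The hazard rate of a demand function $m(p)$ is $\hzm\triangleq-m'(p)/m(p)$.

\begin{definition}[Power Concavity]\label{def:concave}
A demand $m$ is \emph{$\alpha$-concave} if $m(p)^\alpha\,\hzm$ is nondecreasing in $p$. It is \emph{strictly} $\alpha$-concave if this function is strictly increasing.
\end{definition}

For $\alpha\ne0$, $\alpha$-concavity says that $m^\alpha/\alpha$ is concave. The case $\alpha=0$ is log-concavity, i.e., a monotone hazard rate. Negative exponents allow heavy tails: the Pareto demand $p^{-k}$ is $(-1/k)$-concave.

\begin{definition}[Compatibility]\label{def:compatible}
Two exponents $\alpha,\beta>-1$ are \emph{compatible} if $\alpha+\beta>0$ or $\alpha=\beta=0$. Their \emph{joint exponent} is $\gamma\triangleq\alpha\beta/(\alpha+\beta)$ in the first case and $\gamma\triangleq0$ in the second.
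\end{definition}

We also write $E_\alpha(y)\triangleq\int_0^ye^{-\alpha u}du$, which equals $(1-e^{-\alpha y})/\alpha$ for $\alpha\ne0$ and $y$ for $\alpha=0$.

\subsection{Physical Model}

A \emph{network} consists of a fixed capacity $\mu$, a congestion function $\Phi(\lambda,\mu)$ of the throughput $\lambda$, and a gain function $\rho(\phi)$. The gain is the fraction of the desired traffic that is realized at congestion level $\phi$.

\begin{assumption}\label{ass:network}
The gain $\rho\colon\mathbb R_+\to(0,1]$ is continuously differentiable and nonincreasing, with $\rho(0)=1$. The function $\Phi(\cdot,\mu)$ is continuously differentiable, nonnegative and increasing on an interval $[0,\lambda_{\max})$. Either $\lambda_{\max}=\infty$, or $\rho(\Phi(\lambda,\mu))\to0$ as $\lambda\to\lambda_{\max}$.
\end{assumption}

Assumption \ref{ass:network} covers the networks of \cite{WMX}, including capacity sharing, $\Phi=\lambda/\mu$, and the M/M/1 delay, $\Phi=1/(\mu-\lambda)$. It also admits $\rho\equiv1$, which is the model of \cite{RT}.

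We call the total desired traffic $x$ the \emph{load}. In equilibrium, $\lambda=x\rho(\Phi(\lambda,\mu))$. The map $\lambda\mapsto\lambda/\rho(\Phi(\lambda,\mu))$ has a positive continuous derivative and takes $(0,\lambda_{\max})$ onto $(0,\infty)$. Its inverse gives the equilibrium throughput $\lambda=T(x)\le x$, whose elasticity is
\begin{equation}\label{eq:elasticity}
\el(x)\triangleq\frac{xT'(x)}{T(x)}=\left(1+\lambda\,\frac{\partial\Phi}{\partial\lambda}\,\frac{|\rho'|}{\rho}\right)^{-1}\in(0,1].
\end{equation}
This is the quantity $\el$ in (\ref{eq:old-profit}) and (\ref{eq:old-welfare}).

\subsection{Pricing Model}

A \emph{market} consists of a unit cost $c\ge0$ and two demands. The user demand $m(p)$ is the mass of users who value a unit of traffic above $p$. The CP demand $n(q)$ is the desired traffic per user on the CPs that value a unit above $q$.

\begin{assumption}\label{ass:market}
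We have $m(p)=\int_p^\infty f_m(v)dv$, where $f_m$ has finite mass and finite first moment, vanishes outside an interval $[p_{\min},p_{\max})\subseteq\mathbb R_+$, is continuous on this interval, and is positive in its interior. The same holds for $n$ with an interval $[q_{\min},q_{\max})$. The upper endpoints may be infinite, and $p_{\max}+q_{\max}>c$.
\end{assumption}

Assumptions \ref{ass:network} and \ref{ass:market} are in force throughout. Prices $(p,q)$ induce the load $x=m(p)n(q)$ and the throughput $\lambda=T(x)$. The average user surplus per unit is $s_m\triangleq m(p)^{-1}\int_p^\infty(v-p)f_m(v)dv$, and $s_n$ is defined likewise. Profit and social welfare are
\[
U\triangleq(p+q-c)\lambda\qquad\text{and}\qquad W\triangleq(p+q-c+s_m+s_n)\lambda .
\]
Raising a price that lies below its interval up to the lower endpoint increases $U$ and preserves $W$. A price above its interval gives $U=W=0$. We therefore consider only \emph{pairs} $(p,q)\in[p_{\min},p_{\max})\times[q_{\min},q_{\max})$, and Definition \ref{def:concave} refers to these intervals. A pair is \emph{interior} if $p>p_{\min}$ and $q>q_{\min}$.

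\begin{definition}[Optimal Pricing]
For $w\in[0,1]$, a pair is \emph{$w$-optimal} if it globally maximizes $J_w\triangleq(1-w)U+wW$, and \emph{profit-optimal} if it is $0$-optimal. It is \emph{welfare-optimal} if it maximizes $W$ subject to $U\ge0$. It is \emph{undominated} if no other pair has both a strictly larger $U$ and a strictly larger $W$.
\end{definition}

The welfare problem in \cite{WMX} imposes $p+q=c$ to keep the AP solvent. Our constraint $U\ge0$ admits every solvent pair, so a welfare-optimal pair with $p+q=c$ solves their problem too.

\section{Global Structure of Optimal Pricing}\label{sec:structure}

We first place (\ref{eq:old-profit}) and (\ref{eq:old-welfare}) in one family of necessary conditions. We then determine when this family is sufficient, and apply the answer to the welfare problem.

\subsection{Structure of Profit-Optimal and Weighted Pricing}

Let $v_w\triangleq p+q-c+w(s_m+s_n)$, so that $J_w=v_w\lambda$. A pair satisfies \emph{condition} \Cond{w} if
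\[
\frac{1-w}{\hzm}+ws_m\le\el v_w\qquad\text{and}\qquad\frac{1-w}{\hzn}+ws_n\le\el v_w,
\]
with equality in the first relation when $p>p_{\min}$ and in the second when $q>q_{\min}$. If a hazard rate vanishes at the lower endpoint, we read its fraction as $+\infty$ for $w<1$ and as $0$ for $w=1$. At an interior pair, \Cond{0} is exactly (\ref{eq:old-profit}).

\begin{proposition}\label{prop:necessary}
A welfare-optimal pair exists, and so does a $w$-optimal pair for every $w\in[0,1]$. Every $w$-optimal pair satisfies \Cond{w}. Every undominated pair satisfies \Cond{w} for some $w\in[0,1]$.
\end{proposition}

Proposition \ref{prop:necessary} needs no concavity. Its converse depends on the following property of the network.

\begin{definition}[Supported Load]\label{def:supported}
A load $x>0$ is \emph{$\gamma$-supported} if
\begin{equation}\label{eq:supported}
\big[1+\el(x)E_\gamma(d)\big]\,T(xe^{-d})\le T(x)\qquad\text{for all }d\in\mathbb R .
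\end{equation}
\end{definition}

\begin{theorem}[Global Optimality]\label{thm:main}
Fix a network, a load $x>0$, a weight $w\in[0,1]$ and exponents $\alpha,\beta>-1$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] In every market with $\alpha$-concave $m$ and $\beta$-concave $n$, every pair that has load $x$ and satisfies \Cond{w} is $w$-optimal.
\item[(b)] The exponents are compatible, and $x$ is $\gamma$-supported for their joint exponent $\gamma$.
\end{enumerate}
If (b) holds and both concavity conditions are strict, a pair as in (a) is the only $w$-optimal pair. If (b) fails, then (a) fails at an interior pair of a market in which both concavity conditions are strict.
\end{theorem}

Theorem \ref{thm:main} separates two ways in which a stationary pair can fail to be optimal. With incompatible exponents, the AP may gain by moving charges from one side to the other, whatever the network is. At an unsupported load, it may gain by moving to a different load. Statement (b) does not involve $w$, so the same test serves an AP and a regulator. The test concerns a class of demands: in a particular market, an optimum can still lie at an unsupported load.

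Next, we identify the networks in which all loads pass the test. We call a network \emph{$\gamma$-regular} if $x^\gamma T(x)/\el(x)$ is nondecreasing in $x$.

\begin{proposition}\label{prop:regular}
Every load is $\gamma$-supported if and only if the network is $\gamma$-regular. This is the case, in particular, if $\el$ is nonincreasing in the load and $\el\ge-\gamma$ everywhere.
\end{proposition}

\begin{corollary}\label{cor:global}
Let $\alpha,\beta$ be compatible and let the network be $\gamma$-regular. In every market with $\alpha$-concave $m$ and $\beta$-concave $n$:
\begin{enumerate}
\item a pair is $w$-optimal if and only if it satisfies \Cond{w};
\item a pair is undominated if and only if it satisfies \Cond{w} for some $w\in[0,1]$;
\item if both concavity conditions are strict, each \Cond{w} has exactly one solution and the welfare-optimal pair is unique.
\end{enumerate}
Conversely, if $\alpha,\beta>-1$ are incompatible, or are compatible and the network is not $\gamma$-regular, then for every $w$ statement (1) fails in some market of this class.
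\end{corollary}

For $\alpha=\beta=0$ and $w=0$, Corollary \ref{cor:global} turns the necessary condition (\ref{eq:old-profit}) into a characterization of interior global optima, and does so precisely for the networks in which $\lambda/\el$ is nondecreasing in the load. Thus the elasticity may increase with the load, provided that its relative growth does not exceed that of the throughput. In every other network, increasing hazard rates are not enough.

\subsection{Structure of Welfare-Optimal Pricing}

We now turn to the regulator's problem, in which the budget constraint may or may not bind.

\begin{theorem}[Two Welfare Regimes]\label{thm:welfare}
Every interior welfare-optimal pair satisfies one of the following conditions:
\begin{enumerate}
\item[(i)] $\el\ge1/2$, $\;p+q=c$, and (\ref{eq:old-welfare}) holds;
\item[(ii)] $\el<1/2$, $\;s_m=s_n$, and $p+q-c=(1/\el-2)\,s_m$.
\end{enumerate}
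Conversely, let $m$ be $\alpha$-concave and $n$ be $\beta$-concave with compatible exponents. Then every interior pair that satisfies (i) or (ii) and has a $\gamma$-supported load is welfare-optimal. Finally, in any market, a pair with $p+q=c$ and $\el<1/2$ is dominated: a suitable small increase of both prices raises both $U$ and $W$.
\end{theorem}

The threshold $1/2$ reflects the number of sides. Start from zero profit and reduce each demand by one percent. To first order, the net value of a unit of traffic rises by one percent, because the participants with the lowest values leave. The load falls by two percent, so the throughput falls by $2\el$ percent. Welfare improves when $2\el<1$. This agrees with the price derivatives in Proposition 4.3 of \cite{WMX}, which are those of the user and CP surplus and exclude the profit.

\textbf{Summary of Implications:} With compatible demands in a regular network, an AP can verify global optimality from its hazard rates, margin and elasticity at the current prices (Corollary \ref{cor:global}). A regulator should not hold the AP at break-even prices under which the elasticity is below $1/2$ (Theorem \ref{thm:welfare}).

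\section{Efficiency of Optimal Pricing}\label{sec:efficiency}

This section measures the distance between the two optima when both demands are log-concave. Fix any profit-optimal pair, interior or not. Let $W^*$ be its welfare and $\epsilon$ the elasticity of throughput at its load. Let $W^\circ$ be the welfare of a welfare-optimal pair. An upper bound on $W^\circ$ also bounds the zero-profit optimum of \cite{WMX}.

\subsection{Arbitrary Networks}

The first result assumes neither a regular network nor a unique optimum.

\begin{theorem}[Exact Welfare Ratio]\label{thm:ratio}
For every network and every market with log-concave demands,
\[
\frac{W^\circ}{W^*}\le R(\epsilon)\triangleq2e\,\max\left\{\frac1{1+\epsilon},\;1-e^{-1/(2\epsilon)}\right\}.
\]
For each $\epsilon\in(0,1]$, no smaller constant is valid, even for $0$-regular capacity-sharing networks and strictly log-concave demands.
\end{theorem}

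By Theorem \ref{thm:ratio}, an unregulated AP always delivers more than $1/(2e)$ of the welfare that a regulator could reach without a subsidy. Without congestion the sharp share is $1/e$, compared with $1/(e-1)$ for a single price \cite{Fei}.

The two terms of $R$ correspond to different worst cases. In the first, the AP extracts almost all surplus from one side, while the other side has nearly exponential demand. In the second, it extracts almost all surplus from both sides. The second term is the larger one for $\epsilon$ below about $0.398$.

\subsection{Networks with Nonincreasing Elasticity}

For $\epsilon<1$, the worst networks in Theorem \ref{thm:ratio} become more elastic at loads above the one chosen by the AP. If this is excluded, the ratio is governed by the function
\[
\Psi_\epsilon(u)\triangleq\max\left\{\frac{1-\epsilon u+2\epsilon}{1+\epsilon},\;1-\epsilon u+2\epsilon\big(1-e^{-u/2}\big)\right\}.
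\]

\begin{theorem}\label{thm:monotone}
If $\el$ is nonincreasing in the load and both demands are log-concave, then
\[
\frac{W^\circ}{W^*}\le R_0(\epsilon)\triangleq\max_{0\le u\le1/\epsilon}e^{\epsilon u}\,\Psi_\epsilon(u)\le\min\{e,\,e^{2\epsilon}\}.
\]
For each $\epsilon\in(0,1]$, no constant smaller than $R_0(\epsilon)$ is valid for this class, even with capacity sharing and strictly log-concave demands.
\end{theorem}

The sharpness claims do not rely on our admitting constant gains. For $\epsilon<1$, both constants remain best possible when $\rho$ must decrease strictly to zero.

\textbf{Summary of Implications:} Under log-concave demands, a low elasticity at the AP's prices has two possible meanings. If the elasticity is nonincreasing in the load, those prices are close to welfare-optimal in value, since $R_0(\epsilon)\to1$ as $\epsilon\to0$. If it can recover at higher loads, price control may multiply welfare by nearly $2e$.

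\section{Evaluation on Standard Networks}\label{sec:evaluation}

We illustrate the results on the functional forms used in \cite{WMX}. Let $\epsilon^\rho\triangleq\phi|\rho'(\phi)|/\rho(\phi)$. By (\ref{eq:elasticity}), $1/\el=1+\epsilon^\rho$ under capacity sharing and $1/\el=1+\lambda\phi\,\epsilon^\rho$ under the M/M/1 delay.

\emph{Standard gains.} For $\rho=1/(1+s\phi)$ and $\rho=(1+s)^{-\phi}$ with $s>0$, the function $\epsilon^\rho$ is increasing. Hence $\el$ is nonincreasing under both congestion functions, and Corollary \ref{cor:global} and Theorem \ref{thm:monotone} apply to all log-concave demands. For $\rho=e^{-\phi}$ with capacity sharing, we have $\el=1/(1+\phi)$ and $x=\mu\phi e^\phi$. By Theorem \ref{thm:welfare}, every break-even pair with load above $e\mu$ is dominated.

\emph{Heavy-tailed CP values.} For $\rho=1/(1+s\phi)$ with capacity sharing, $\el>1/2$ at all loads. A concave user demand and a Pareto CP demand of index $k\ge3$ have joint exponent $\gamma=-1/(k-1)\ge-1/2$. Corollary \ref{cor:global} therefore applies, although the CP hazard rate is decreasing.

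\emph{Mixed traffic.} Take $\Phi=\lambda$ and $\rho=0.99e^{-100\phi}+0.01e^{-\phi}$, a mixture of sensitive and tolerant traffic. Then $\lambda/\el$ is about $0.145$ at $\lambda=0.04$ and about $0.108$ at $\lambda=0.08$. This network is not $0$-regular, so for some demands with strictly increasing hazard rates, (\ref{eq:old-profit}) has a solution that does not maximize profit.

Table \ref{tab:ratios} lists values of the two welfare ratios.

\begin{table}[h]
\caption{Worst-case values of $W^\circ/W^*$ for log-concave demands, rounded to two decimals.}
\label{tab:ratios}
\begin{tabular}{lccccc}
\toprule
Elasticity $\epsilon$ & $1$ & $3/4$ & $1/2$ & $1/4$ & $1/10$\\
\midrule
All networks, $R(\epsilon)$ & 2.72 & 3.11 & 3.62 & 4.70 & 5.40\\
Nonincreasing elasticity, $R_0(\epsilon)$ & 2.72 & 2.33 & 1.81 & 1.37 & 1.16\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}

We have determined exactly when the first-order conditions for two-sided pricing in a congested network certify a global optimum throughout a class of power-concave demands. Interior welfare-optimal prices take one of two forms, separated by the elasticity $1/2$. For log-concave demands, we have also computed the worst-case welfare cost of profit maximization at every elasticity. We have not determined the sharp ratios for other concavity exponents, and our analysis concerns a single AP with one price on each side.

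\appendix

\section{Logarithmic Coordinates}\label{app:coordinates}

We index a pair by $a=-\ln m(p)$ and $b=-\ln n(q)$, which range over $[a_{\min},\infty)$ and $[b_{\min},\infty)$. Write $p=P(a)$ and $q=Q(b)$. Then $P'=1/\hzm$ is positive and continuous, except that it may tend to $+\infty$ at $a_{\min}$. Conversely, every nonnegative $C^1$ function $P$ on such a half-line with $P'>0$ and $\int Pe^{-a}da<\infty$ defines a demand as in Assumption \ref{ass:market}. Each statement about $P$ below also holds for $Q$.

Among the users with value above $P(a)$, the fraction with value above $P(a+y)$ is $e^{-y}$. Let $Y$ be exponential with mean one. The average value of an active user is then
\[
\bar P(a)\triangleq p+s_m=\mathbb E\,P(a+Y)=e^a\int_a^\infty P(u)e^{-u}du .
\]
Differentiation and Tonelli's theorem give
\begin{equation}\label{eq:average}
\bar P'(a)=\bar P(a)-P(a)=s_m=\int_0^\infty P'(a+y)e^{-y}dy .
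\end{equation}
Put $\ell(t)\triangleq T(e^{-t})$. Since $(\ln\ell)'=-\el\in[-1,0)$,
\begin{equation}\label{eq:lipschitz}
\ell(t+d)\le\ell(t)\le e^d\,\ell(t+d)\qquad\text{for }d\ge0 .
\end{equation}
With $P_w\triangleq(1-w)P+w\bar P$, we have $v_w=P_w(a)+Q_w(b)-c$ and
\begin{equation}\label{eq:gradient}
J_w=v_w\,\ell(a+b),\qquad\frac{\partial J_w}{\partial a}=\lambda\big[P_w'(a)-\el v_w\big],\qquad P_w'=\frac{1-w}{\hzm}+ws_m>0 .
\end{equation}
Hence \Cond{w} says that each partial derivative of $J_w$ is zero, or is nonpositive if its coordinate is at the lower endpoint.

\begin{lemma}\label{lem:tangent}
If $m$ is $\alpha$-concave and $P_w'(a)$ is finite, then $P_w(a+y)\le P_w(a)+P_w'(a)E_\alpha(y)$ whenever $a+y\ge a_{\min}$. Under strict $\alpha$-concavity, the inequality is strict for $y\ne0$.
\end{lemma}

\begin{proof}
Definition \ref{def:concave} says that $e^{\alpha a}P'(a)$ is nonincreasing. Then $e^{\alpha a}P'(a+y)$ is nonincreasing in $a$ for each $y\ge0$, and so is $e^{\alpha a}P_w'(a)$ by (\ref{eq:average}). Thus $P_w'(a+u)\le P_w'(a)e^{-\alpha u}$ for $u>0$, and the reverse holds for $u<0$. Integrate from $0$ to $y$. Each step preserves strictness.
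\end{proof}

\begin{lemma}\label{lem:holder}
For compatible $\alpha,\beta$ and every $d\in\mathbb R$, we have $\max_{y+z=d}\,[E_\alpha(y)+E_\beta(z)]=E_\gamma(d)$.
\end{lemma}

\begin{proof}
The case $\alpha=\beta=0$ is immediate. Otherwise, the derivative of $E_\alpha(y)+E_\beta(d-y)$ is $e^{-\alpha y}-e^{-\beta(d-y)}$, which has the sign of $\beta d-(\alpha+\beta)y$. The maximum is therefore at $y=\beta d/(\alpha+\beta)$ and $z=\alpha d/(\alpha+\beta)$. There $E_\alpha(y)=\frac{\beta}{\alpha+\beta}E_\gamma(d)$ and $E_\beta(z)=\frac{\alpha}{\alpha+\beta}E_\gamma(d)$.
\end{proof}

\section{Proofs of the Results}\label{app:proofs}

\pf{Proof of Proposition \ref{prop:necessary}}
We have $\ell(t)\le e^{-t}$ and $0\le P\le\bar P$, and $e^{-a}\bar P(a)$ is bounded and tends to zero as $a\to\infty$. Hence the continuous functions $U$ and $W$ tend to zero as $a+b\to\infty$. Since $p_{\max}+q_{\max}>c$, some pair has $W\ge U>0$. So $J_w$ attains its maximum, and $W$ attains its maximum on the closed set $\{U\ge0\}$. By (\ref{eq:gradient}), a maximizer of $J_w$ satisfies \Cond{w}.

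Now take an undominated pair, and let $D$ be the convex cone of feasible directions at $(a,b)$. Suppose first that $P'(a)$ and $Q'(b)$ are finite. The convex cone $\{(\nabla U\cdot h,\nabla W\cdot h):h\in D\}$ does not meet the open positive quadrant. Separating the two sets gives $w\in[0,1]$ with $\nabla J_w\cdot h\le0$ for all $h\in D$, which is \Cond{w}.

Suppose instead that, say, $a=a_{\min}$ and $P'(a)=+\infty$. By (\ref{eq:average}), $W$ is $C^1$ up to the boundary. If \Cond{1} failed, some $h\in D$ would have $\nabla W\cdot h>0$, and after a small perturbation its first component would be positive. The derivative of $U$ along $h$ would then be $+\infty$, so the pair would be dominated. Hence \Cond{1} holds. \QEDA

\pf{Proof of Theorem \ref{thm:main}}
Write $t=-\ln x$ and $\epsilon=\el(x)$.

Assume (b), and let $(a,b)$ satisfy \Cond{w} with $a+b=t$. Put $v=v_w(a,b)$. Then $0<P_w'(a)\le\epsilon v$. The second inequality can be strict only at $a=a_{\min}$, where every feasible increment $y$ has $E_\alpha(y)\ge0$. Lemma \ref{lem:tangent} therefore gives $P_w(a+y)\le P_w(a)+\epsilon vE_\alpha(y)$ for all feasible $y$, and likewise for $Q_w$. Using Lemma \ref{lem:holder} and then (\ref{eq:supported}),
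\begin{align*}
J_w(a+y,b+z)&\le v\big[1+\epsilon E_\alpha(y)+\epsilon E_\beta(z)\big]\ell(t+y+z)\\
&\le v\big[1+\epsilon E_\gamma(y+z)\big]\ell(t+y+z)\le v\,\ell(t)=J_w(a,b).
\end{align*}
This proves (a). Under strict concavity, the first inequality is strict unless $y=z=0$, which proves uniqueness.

Assume now that (b) fails. We claim that some $y,z\in\mathbb R$ satisfy
\begin{equation}\label{eq:violation}
\big[1+\epsilon E_\alpha(y)+\epsilon E_\beta(z)\big]\ell(t+y+z)>\ell(t).
\end{equation}
There are three cases.
\begin{itemize}
\item If the exponents are compatible, then (\ref{eq:supported}) fails for some $d$. Take the maximizer in Lemma \ref{lem:holder}.
\item If $\alpha+\beta<0$, take $z=-y$ with $y\ne0$ small. Then $E_\alpha(y)+E_\beta(-y)=-(\alpha+\beta)y^2/2+O(y^3)>0$.
\item If $\alpha=-\beta\ne0$, we may assume $\beta>0$ by symmetry. Take $z=1-y$ with $y$ large. Then $E_\alpha(y)+E_\beta(1-y)=e^{\beta y}E_\beta(1)$, which is unbounded.
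\end{itemize}
By continuity, (\ref{eq:violation}) also holds with some exponents $\alpha'>\alpha$ and $\beta'>\beta$.

Choose $a_0+b_0=t$ and $K>\max\{|y|,|z|\}$. For $u\ge-K$, define
\[
P(a_0+u)=p_0+\frac{E_{\alpha'}(u)}{1-w+w/(1+\alpha')},\qquad Q(b_0+u)=p_0+\frac{E_{\beta'}(u)}{1-w+w/(1+\beta')},
\]
and set $c=P_w(a_0)+Q_w(b_0)-1/\epsilon$. For large $p_0$, all values and $c$ are nonnegative. The first moments are finite because $\alpha',\beta'>-1$, and $c<p_{\max}+q_{\max}$. This defines a market with strictly $\alpha$-concave $m$ and strictly $\beta$-concave $n$.

By (\ref{eq:average}), $P_w'(a_0+u)=e^{-\alpha'u}$ and $Q_w'(b_0+u)=e^{-\beta'u}$. The interior pair $(a_0,b_0)$ has load $x$ and $v_w=1/\epsilon$, so it satisfies \Cond{w}. However,
\[
J_w(a_0+y,b_0+z)=\big[1/\epsilon+E_{\alpha'}(y)+E_{\beta'}(z)\big]\ell(t+y+z)>\ell(t)/\epsilon=J_w(a_0,b_0).
\]
Thus (a) fails. \QEDA

\pf{Proof of Proposition \ref{prop:regular}}
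The map $t\mapsto r=E_\gamma(t)$ is an increasing diffeomorphism of $\mathbb R$ onto an open interval. Define $G(r)=1/\ell(t)$. With $x=e^{-t}$, we have $G'(r)=\el(x)/(x^\gamma T(x))$. If $r_1=E_\gamma(t+d)$, then $r_1-r=x^\gamma E_\gamma(d)$, and so
\[
G(r)+G'(r)(r_1-r)=\frac{1+\el(x)E_\gamma(d)}{T(x)},\qquad G(r_1)=\frac1{T(xe^{-d})}.
\]
Thus $x$ is $\gamma$-supported exactly when the tangent of $G$ at $r$ lies below its graph. This holds at every $r$ if and only if $G$ is convex, i.e., $G'$ is nondecreasing. Since $r$ decreases with $x$, that is $\gamma$-regularity. For the last claim, the elasticity of $x^\gamma T(x)$ is $\gamma+\el\ge0$, so both $x^\gamma T(x)$ and $1/\el(x)$ are nondecreasing. \QEDA

\pf{Proof of Corollary \ref{cor:global}}
Statement (1), the existence and uniqueness of the solution of \Cond{w}, and the converse follow from Propositions \ref{prop:necessary} and \ref{prop:regular} and Theorem \ref{thm:main}. Statement (2) follows as well, because every $w$-optimal pair is undominated.

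For the remaining claim, take two welfare-optimal pairs, ordered so that the profit of the first is at most that of the second. A welfare-optimal pair is undominated, so the first is the unique maximizer of some $J_w$. The second has the same welfare and at least the same profit. It therefore also maximizes $J_w$, and the pairs coincide. \QEDA

\pf{Proof of Theorem \ref{thm:welfare}}
Put $S=s_m+s_n>0$. At an interior pair, \Cond{1} reads $s_m=s_n=\el(p+q-c+S)$, which is equivalent to the two equations in (ii). At an interior pair with $p+q=c$, condition \Cond{w} reads
\begin{equation}\label{eq:breakeven}
\frac{1-w}{\hzm}=w(\el S-s_m),\qquad\frac{1-w}{\hzn}=w(\el S-s_n).
\end{equation}

Take an interior welfare-optimal pair. If $p+q>c$, it is a local maximizer of $W$. Then \Cond{1} holds, and the positive margin forces $\el<1/2$, which gives (ii). If $p+q=c$, the pair is undominated, so (\ref{eq:breakeven}) holds for some $w$. This $w$ cannot be zero. Both sides of (\ref{eq:old-welfare}) then equal $(1-w)/w$. Adding the two equations in (\ref{eq:breakeven}) gives $w(2\el-1)S\ge0$, so (i) holds.

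For the converse, a pair with (ii) satisfies \Cond{1} and has positive profit. By Theorem \ref{thm:main}, it maximizes $W$ over all pairs. For a pair with (i), let $k$ be the common value in (\ref{eq:old-welfare}). Then $k(1/\hzm+1/\hzn)=(2\el-1)S\ge0$, so $k\ge0$ and (\ref{eq:breakeven}) holds with $w=1/(1+k)\in(0,1]$. By Theorem \ref{thm:main}, the pair is $w$-optimal. Any pair with profit $U'\ge0$ and welfare $W'$ thus satisfies $wW'\le(1-w)U'+wW'\le wW$.

Finally, start from a pair with $p+q=c$ and move $(a,b)$ in the direction $(1,1)$. The profit becomes positive. By (\ref{eq:gradient}), the derivative of $W$ is $\lambda(1-2\el)S$, which is positive when $\el<1/2$. \QEDA

\pf{Proof of the upper bound in Theorem \ref{thm:ratio}}
Let $(a^*,b^*)$ be the profit-optimal pair, with margin $v^*>0$ and profit $U^*$.

\emph{Step 1: normalization.} On the shifted domains, define
\[
f(y)=\frac{P(a^*+y)-P(a^*)}{v^*},\qquad g(z)=\frac{Q(b^*+z)-Q(b^*)}{v^*},\qquad L(t)=\frac{\ell(a^*+b^*+t)}{\ell(a^*+b^*)},
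\]
and put $\bar f(y)=\mathbb Ef(y+Y)$ and $\bar g(z)=\mathbb Eg(z+Y)$. At the pair $(a^*+y,b^*+z)$,
\[
U/U^*=[1+f(y)+g(z)]L(y+z)\le1,\qquad W/U^*=[1+\bar f(y)+\bar g(z)]L(y+z).
\]
The functions $f,g$ are concave and increasing, and \Cond{0} gives $f(y)\le\epsilon y$ and $g(z)\le\epsilon z$ on their domains. Hence $\sigma_1\triangleq\bar f(0)/\epsilon$ and $\sigma_2\triangleq\bar g(0)/\epsilon$ lie in $(0,1]$. With $\sigma\triangleq\min\{1,\sigma_1+\sigma_2\}$, we have
\begin{equation}\label{eq:wstar}
W^*/U^*=1+\epsilon(\sigma_1+\sigma_2)\ge1+\epsilon\sigma .
\end{equation}

Let $\pi(t)\triangleq1+\max\{f(y)+g(z):y+z=t\}$ be the best normalized margin at a given load. The maximum is over a compact set. The function $\pi$ is concave and increasing, and
\[
\pi(0)=1,\qquad\pi(t)\le1+\epsilon t,\qquad\pi(t)L(t)\le1 .
\]
Let $\hat f,\hat g,\hat\pi$ agree with $f,g,\pi$ at nonpositive arguments and continue linearly with slope $\epsilon$ at positive ones. The concave function $\pi(t)-\epsilon t$ is maximal at $0$, so $\hat\pi(t)-\epsilon t$ is concave and nondecreasing. The same holds for $\hat f$ and $\hat g$. Writing $y^+=\max\{y,0\}$, we obtain
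\begin{equation}\label{eq:hat}
1+\hat f(y)+\hat g(z)\le\hat\pi(y-y^++z-z^+)+\epsilon(y^++z^+)\le\hat\pi(y+z).
\end{equation}

\emph{Step 2: throughput at a solvent pair.} Fix $(y,z)$ with nonnegative profit and put $t=y+z$. Then $\pi(t)\ge0$, so $t\ge-1/\epsilon$. By (\ref{eq:lipschitz}),
\begin{equation}\label{eq:unit}
L(t)\pi(t+1)\le eL(t+1)\pi(t+1)\le e .
\end{equation}
If $t\le0$, then also $L(t)\hat\pi(t+1)\le e$. For $t\le-1$ this is (\ref{eq:unit}). For $-1<t\le0$ it follows from $L(t)\le e^{-t}$ and $\hat\pi(t+1)=1+\epsilon(t+1)\le e^{t+1}$. Since $\hat\pi$ is increasing and concave with $\hat\pi(t)\ge0$, we conclude that
\begin{equation}\label{eq:shift}
L(t)\hat\pi(t+d)\le e\max\{1,d\}\qquad\text{if }t\le0\text{ and }d\ge0 .
\end{equation}
Moreover, for either sign of $t$,
\begin{equation}\label{eq:volume}
\epsilon L(t)\le e .
\end{equation}
Indeed, $L(t)\le1$ for $t\ge0$, while $\epsilon\le\hat\pi(t+1)-\hat\pi(t)\le\hat\pi(t+1)$ for $t\le0$.

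By (\ref{eq:wstar}), it remains to show that $W/U^*\le R(\epsilon)(1+\epsilon\sigma)$ at this pair.

\emph{Step 3: some price is at least its profit-optimal value.} By symmetry, suppose $z\ge0$. Jensen's inequality gives $\bar f(y)\le f(y+1)$. By (\ref{eq:average}) and concavity, $\bar g-g$ is nonincreasing, so $\bar g(z)-g(z)\le\epsilon\sigma_2\le\epsilon\sigma$. Therefore
\begin{equation}\label{eq:case1}
W/U^*\le L(t)\big[\pi(t+1)+\epsilon\sigma\big].
\end{equation}
By (\ref{eq:unit}) and (\ref{eq:volume}), this is at most $e(1+\sigma)$. Since $2(1+\epsilon\sigma)-(1+\epsilon)(1+\sigma)=(1-\epsilon)(1-\sigma)\ge0$,
\[
W/U^*\le\frac{2e}{1+\epsilon}(1+\epsilon\sigma)\le R(\epsilon)(1+\epsilon\sigma).
\]

\emph{Step 4: both prices are below their profit-optimal values.} Now $y,z<0$. Define a random variable $Y_1$ that equals $y+Y$ when $y+Y<0$ and equals $\sigma_1$ otherwise. The event $y+Y\ge0$ has probability $e^y$. Conditionally on it, $y+Y$ is exponential with mean one, and $f(y+Y)$ has mean $\bar f(0)=\hat f(\sigma_1)$. Hence
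\[
\bar f(y)=\mathbb E\hat f(Y_1)\le\hat f(\mathbb EY_1)=\hat f\big(y+1-(1-\sigma_1)e^y\big).
\]
The same argument applies to $g$. By (\ref{eq:hat}), $1+\bar f(y)+\bar g(z)\le\hat\pi\big(t+2-(1-\sigma_1)e^y-(1-\sigma_2)e^z\big)$. The inequality of arithmetic and geometric means gives
\[
(1-\sigma_1)e^y+(1-\sigma_2)e^z\ge2e^{t/2}\sqrt{(1-\sigma_1)(1-\sigma_2)}\ge2e^{t/2}(1-\sigma),
\]
where the last step uses $1\ge(1-\sigma_1)(1-\sigma_2)\ge1-\sigma$. Thus
\begin{equation}\label{eq:case2}
W/U^*\le L(t)\,\hat\pi(t+d),\qquad d\triangleq2(1-\sigma)\big(1-e^{t/2}\big)+2\sigma\ge0 .
\end{equation}
By (\ref{eq:shift}), $W/U^*\le\max\{e,ed\}$. We have $e\le R(\epsilon)$ because $\epsilon\le1$. Since $t\ge-1/\epsilon$,
\[
ed\le(1-\sigma)\cdot2e\big(1-e^{-1/(2\epsilon)}\big)+\sigma\cdot2e\le R(\epsilon)\big[(1-\sigma)+\sigma(1+\epsilon)\big]=R(\epsilon)(1+\epsilon\sigma).
\]
This completes the upper bound. \QEDA

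\pf{Proof of the upper bounds in Theorem \ref{thm:monotone}}
We keep the notation of the previous proof. Now $\ln L$ is concave with slope $-\epsilon$ at $0$, so $L(t)\le e^{-\epsilon t}$.

The function $e^{-\epsilon t}(1+\epsilon t+2\epsilon)$ increases up to $t=-2$ and decreases afterwards. Its maximum over $t\ge-1/\epsilon$ is therefore attained in $[-1/\epsilon,0]$ and equals $(1+\epsilon)A$, where
\[
A=\frac{e^{2\epsilon}}{1+\epsilon}\quad\text{for }\epsilon\le\tfrac12,\qquad A=\frac{2e\epsilon}{1+\epsilon}\quad\text{for }\epsilon\ge\tfrac12 .
\]
In particular, $A\le R_0(\epsilon)$. We also have $e^\epsilon\le A$. For $\epsilon\le1/2$, this is $1+\epsilon\le e^\epsilon$. On $[1/2,1]$, the function $2e\epsilon/(1+\epsilon)-e^\epsilon$ is concave and is nonnegative at both endpoints.

In the case of Step 3, inequality (\ref{eq:case1}) gives
\begin{align*}
W/U^*&\le e^{-\epsilon t}\big[(1-\sigma)(1+\epsilon t+\epsilon)+\sigma(1+\epsilon t+2\epsilon)\big]\\
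&\le(1-\sigma)e^\epsilon+\sigma(1+\epsilon)A\le R_0(\epsilon)(1+\epsilon\sigma).
\end{align*}
In the case of Step 4, put $u=-t\in(0,1/\epsilon]$. By (\ref{eq:case2}) and $\hat\pi(t+d)\le1+\epsilon(t+d)$,
\begin{align*}
W/U^*&\le e^{\epsilon u}\Big[(1-\sigma)\big(1-\epsilon u+2\epsilon(1-e^{-u/2})\big)+\sigma(1-\epsilon u+2\epsilon)\Big]\\
&\le e^{\epsilon u}\Psi_\epsilon(u)(1+\epsilon\sigma).
\end{align*}
With (\ref{eq:wstar}), this proves $W^\circ\le R_0(\epsilon)W^*$.

Both terms in $\Psi_\epsilon(u)$ are at most $1+\epsilon(2-u)\le e^{\epsilon(2-u)}$, so $R_0(\epsilon)\le e^{2\epsilon}$. The first term contributes $A\le e$ to $R_0(\epsilon)$. The second is at most $1$, because $2(1-e^{-u/2})\le u$, and so contributes at most $e$. Hence $R_0(\epsilon)\le e$. \QEDA

\pf{Proof of sharpness in Theorems \ref{thm:ratio} and \ref{thm:monotone}}
Fix $\epsilon\in(0,1]$ and put $M=1/\epsilon$.

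\emph{The networks.} For $\theta\in[1,M]$, take $\Phi=\lambda/\mu$ with $\mu=1$, and
\[
\rho(\phi)=\exp\left(-\int_0^\phi\frac{\eta(s)-1}{s}\,ds\right),\qquad
\eta(s)=\begin{cases}1+(M-1)s,&0\le s\le1,\\ \max\{M/s,\theta\},&s\ge1.\end{cases}
\]
The integrand is nonnegative and continuous, so Assumption \ref{ass:network} holds. If $\theta>1$, then $\rho$ decreases strictly to zero. By (\ref{eq:elasticity}), $1/\el=\eta(\lambda)$. The function $\lambda\eta(\lambda)$ is nondecreasing, so the network is $0$-regular.

Let $x^*$ be the load with $T(x^*)=1$. Then $\el(x^*)=\epsilon$. Put $L(t)=T(x^*e^{-t})$. Since $d\ln x=\eta(\lambda)\,d\lambda/\lambda$ and $\int_1^{eM/\theta}\eta(s)\,ds/s=(M-\theta)+\theta=M$,
\begin{equation}\label{eq:endpoint}
L(-M)=eM/\theta .
\end{equation}
For $\theta=M$, the elasticity is nonincreasing in the load and $L(-u)=e^{\epsilon u}$ for all $u\ge0$.

\emph{The markets.} Fix $K\ge M$ and an integer $j\ge1$. On $[-K,\infty)$, define
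\[
G_j(y)=\epsilon E_{1/j}(y),\qquad F_j(y)=\begin{cases}\epsilon E_{1/j}(y),&y\le0,\\ \epsilon E_j(y),&y\ge0.\end{cases}
\]
Each has a continuous, positive, strictly decreasing derivative that equals $\epsilon$ at $0$. Choose $f,g\in\{F_j,G_j\}$ and $a^*+b^*=-\ln x^*$. Set
\[
P(a^*+y)=p_0+f(y),\qquad Q(b^*+z)=p_0+g(z),\qquad c=2p_0-1,
\]
with $p_0$ large enough that all values and $c$ are nonnegative. Both demands are strictly log-concave. The pair $(a^*,b^*)$ has margin $1$ and satisfies \Cond{0}. By Corollary \ref{cor:global}, it is the unique profit-optimal pair. Its elasticity is exactly $\epsilon$, and $U^*=1$.

As $j\to\infty$, we have $G_j(y)\to\epsilon y$ and $F_j(y)\to\epsilon\min\{y,0\}$, and both functions are bounded in absolute value by $e^K|y|$. Dominated convergence gives $\bar G_j(y)\to\epsilon(y+1)$, and $\bar F_j(y)\to\epsilon(y+1-e^y)$ for $y\le0$.

Fix $u\in[0,M)$ and consider two choices.
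\begin{itemize}
\item Take $f=F_j$, $g=G_j$ and the pair $(y,z)=(-K,K-u)$. Then $W^*\to1+\epsilon$ and $W\to L(-u)(1-\epsilon u+2\epsilon-\epsilon e^{-K})$.
\item Take $f=g=F_j$ and the pair $y=z=-u/2$. Then $W^*\to1$ and $W\to L(-u)\big(1-\epsilon u+2\epsilon(1-e^{-u/2})\big)$.
\end{itemize}
In both choices the margin at $(y,z)$ tends to $1-\epsilon u>0$, so $W^\circ\ge W$ for large $j$. Letting $j\to\infty$ and then $K\to\infty$, we find that the supremum of $W^\circ/W^*$ over these markets is at least $L(-u)\Psi_\epsilon(u)$. By continuity, this also holds for $u=M$.

Taking $\theta=M$ and maximizing over $u$ gives $R_0(\epsilon)$, as required for Theorem \ref{thm:monotone}. Taking $u=M$ and using (\ref{eq:endpoint}) gives $L(-M)\Psi_\epsilon(M)=R(\epsilon)/\theta$, so $\theta=1$ proves the sharpness of Theorem \ref{thm:ratio}. When $\epsilon<1$, letting $\theta\downarrow1$ gives the same constant with gains that decrease strictly to zero. \QEDA

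\end{document}
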